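# Evading a Fully Informed Eavesdropper: An Iterated Square-Root Law for Memoryless Active Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how long a decision maker must sense to identify a hypothesis with error probability $e^{-L}$ while hiding it from an eavesdropper. The eavesdropper knows the model and the test, and observes the stopping time and an output of every action. Leakage is measured by the Chernoff information of her entire view. To every finite memoryless model in which the decision maker's divergences are finite, we attach a depth $k$, computed by linear programming. If $k=\infty$, every test leaks $\Omega(L)$, whatever its duration. If $k<\infty$, bounded leakage is attainable, and the optimal delay for any fixed leakage above the minimum is $\Theta(L^{2^k})$. Every depth occurs. For $1\le k<\infty$, the optimal deadline at leakage $\varepsilon=o(L)$ is $(\kappa+o(1))L^{2^k}/\varepsilon^{2^k-1}$, with $\kappa$ given by a convex program. This formula holds when $\varepsilon\to\infty$, and for fixed $\varepsilon$ whenever vanishing leakage is attainable. We give a sufficient condition for vanishing leakage, which is also necessary for a class that includes all full-support eavesdropper kernels.**

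***Index Terms*—Active hypothesis testing, controlled sensing, eavesdropper, square-root law, strong secrecy.**

## Introduction

A system that chooses its measurements adaptively exposes itself in two ways. Its probes illuminate the environment for anyone who is listening, and the choice and number of these probes reflect what it has already learned. Adaptivity also offers a defense, since a system that has begun to learn the state of its environment can use that knowledge to make different states look alike from the outside.

Chang and Bloch [1] introduced evasive active hypothesis testing to study this tension within controlled sensing [2], [3], [4]. They bound the ratio between the error exponents of an eavesdropper and a decision maker. Their stopping rule is fixed, and their eavesdropper sees the actions but cannot interpret them, because she does not know the decision maker's kernels. We address the question that motivates their work without these restrictions. Can one learn a hypothesis that a fully informed eavesdropper does not learn, and at what cost in time?

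For finite memoryless models with finite divergences at the decision maker, the answer depends on a single depth $k$. Either leakage must grow linearly with the reliability $L$, or bounded leakage costs a delay of order $L$, $L^2$, $L^4$, $L^8$, and so on. No other order is possible. The mechanism is recursive. The fluctuations of $T$ outputs hide about $T^{1/2}$ revealing actions. These actions may produce new output symbols, at the same rate under all hypotheses. The fluctuations of the new symbols hide about $T^{1/4}$ further actions, and the construction repeats. We show that no adaptive test does better, and we obtain the exact leading constant in the regimes of Corollary 1.

Three lines of work are related. The first concerns the secrecy of sequential decisions. It includes numerical policy design for evasive testing [5], achievable exponents for secure joint sensing and communication [6], and private search with public queries [7], [8]. The second concerns covertness, where the activity itself must be hidden. The square-root law of covert communication [9], [10], [11] extends to sensing [12] and sequential testing [13], and Lentner and Kramer [14] study transmissions hidden in sparse cover traffic. The third concerns hiding the state of a channel during communication [15], [16]. The closest result is that of Salehkalaibar *et al.* [16], who obtain a square-root law for masking one of two states. There, the legitimate parties know the state, and all output distributions are dominated by that of a common off symbol.

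Here the secret is initially unknown to the party protecting it, there may be any finite number of hypotheses, and no off symbol or support condition is imposed on the eavesdropper's kernels. Several ingredients are borrowed. Chernoff information serves as a privacy measure in [17], and its multivariate form is studied in [18]. Our recursion is analogous to facial reduction [19], for which exponents $2^{-k}$ appear in Sturm's error bounds [20]. Our test guesses and then confirms, in the manner of [21].

Section I fixes notation. Section II presents the model, the results, and an example of every positive finite depth. Section III contains the proofs, and Section IV concludes. Technical lemmas are proved in the appendices.

## I. Notation

Logarithms are natural, $\mathcal P(\mathcal U)$ is the set of distributions on $\mathcal U$, and $|a|$ is the sum of the entries of $a$. We write $D(Q\|\mu)\triangleq\sum_vQ(v)\log\frac{Q(v)}{\mu(v)}$, also when $|\mu|<1$. We set $\varphi(x,y)\triangleq x\log(x/y)-x+y\ge0$. The letters $c$ and $K$ denote positive constants that may change from line to line.

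For a finite family $\mu=(\mu_i)_{i\in B}$ of sub-probability distributions on a countable set, the *Chernoff information* and the *overlap* are

$$C(\mu)\triangleq\inf_Q\max_{i\in B}D(Q\|\mu_i),\qquad \alpha(\mu)\triangleq\sum_v\min_{i\in B}\mu_i(v),$$

where $Q$ ranges over distributions. For two distributions, $C$ is the usual Chernoff information and $\alpha/2$ is the least error probability under a uniform prior. The quantity $C$ is subadditive over products. It cannot increase when the $\mu_i$ are increased or passed through a common map. Moreover,

$$C(\mu)\le\log\frac1{\alpha(\mu)}\le|B|\Big(C(\mu)+\sqrt{C(\mu)/2}\Big),\tag{1}$$

where the second inequality requires $|\mu_i|=1$. For the first, take $Q\propto\min_i\mu_i$. For the second, Jensen's inequality gives $\log(1/\alpha)\le\sum_i\mathbb E_Q\log^+(Q/\mu_i)$. Each term is at most $D(Q\|\mu_i)+\sum_v(\mu_i(v)-Q(v))^+$, and Pinsker's inequality applies.

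We repeatedly use the Donsker–Varadhan inequality

$$\mathbb E_QX\le D(Q\|P)+\log\mathbb E_Pe^X.\tag{2}$$

## II. Model and Results

The sets $\Theta$, $\mathcal U$, $\mathcal Y$, and $\mathcal Z$ are finite. At time $t$, the controller Alice chooses an action $U_t\in\mathcal U$. Given the past and the hypothesis $\theta=i$, the pair $(Y_t,Z_t)$ has a law $W_i^{U_t}$ with marginals $p_i^{U_t}$ and $q_i^{U_t}$. The sensor Bob observes $Y_t$ and shares it privately with Alice, while Eve observes $Z_t$. The two observations may be correlated, and $Z_t$ may contain all, part, or none of $U_t$. With $D_{ij}(u)\triangleq D(p_i^u\|p_j^u)$, we assume throughout that

1. $D_{ij}(u)<\infty$ for all $i,j,u$;
2. for all $i\ne j$, some action has $D_{ij}(u)>0$.

A test $\Gamma$ consists of a control policy, an almost surely finite stopping time $\tau$, and a decision $\hat\theta$. All three may depend on past actions, Bob's past observations, and private randomness. The *error* of the test is $\max_i\mathbb P_i(\hat\theta\ne i)$. Eve knows the kernels and $\Gamma$. Her view is $V\triangleq Z^\tau$, which reveals $\tau$ and has law $P_i^V$ under hypothesis $i$.

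Fix a set $B\subseteq\Theta$, with $|B|\ge2$, of hypotheses that Eve should not tell apart. The main case is $B=\Theta$. The *leakage* is

$$\varepsilon(\Gamma)\triangleq C\big((P_i^V)_{i\in B}\big).$$

By (1), leakage vanishes exactly when these laws merge in total variation, which is strong secrecy. We define $\varepsilon_T(\Gamma)$ in the same way after restricting each $P_i^V$, without normalization, to views of length at most $T$. It equals $\varepsilon(\Gamma)$ when $\tau\le T$.

The optimal deadline $T^*(L,\varepsilon)$ is the least $T$ for which some test has $\tau\le T$, error at most $e^{-L}$, and leakage at most $\varepsilon$. Finally, the *minimum leakage* is

$$\varepsilon_0\triangleq\lim_{L\to\infty}\inf\{\varepsilon:T^*(L,\varepsilon)<\infty\}.$$

### A. The Depth of a Model

A *profile* is a family $n=(n_i)_{i\in B}$ of vectors in $\mathbb R^{\mathcal U}$, and $n_iq_i\triangleq\sum_un_i(u)q_i^u$. The profile is *balanced outside* $S\subseteq\mathcal Z$ if $(n_iq_i)(z)$ is independent of $i$ for every $z\notin S$. Starting from $A_{-1}=\emptyset$ and $S_{-1}=S_0=\emptyset$, define for $\ell\ge0$

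$$\begin{aligned}A_\ell&\triangleq\{(i,u):n_i(u)>0\text{ for some }n\ge0\text{ balanced outside }S_\ell\},\\ S_{\ell+1}&\triangleq\{z:q_i^u(z)>0\text{ for some }(i,u)\in A_\ell\}.\end{aligned}\tag{3}$$

Thus $A_\ell$ lists the actions that become usable once the symbols of $S_\ell$ provide cover. Both sequences increase and are constant from $\ell=|\mathcal Z|$ on. Each $A_\ell$ is found by linear programming. For $i\in B$ and $j\in\Theta\setminus\{i\}$, let

$$k_{ij}\triangleq\min\{\ell:D_{ij}(u)>0\text{ for some }u\text{ with }(i,u)\in A_\ell\},$$

with $\min\emptyset=\infty$. The *depth* is $k=k(B)\triangleq\max k_{ij}$.

When $k<\infty$, set $m\triangleq2^k$. Consider profiles $a^\ell$ and vectors $r^\ell\in\mathbb R^{\mathcal Z}$ for $0\le\ell\le k$, with deviations $d_i^\ell\triangleq a_i^\ell q_i-r^\ell$. We impose the constraints

$$a^\ell=0\text{ outside }A_\ell,\quad a^\ell\ge0\text{ outside }A_{\ell-1},\quad d_i^\ell=0\text{ outside }S_\ell,\quad|r^0|=1,\tag{4}$$

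$$J_i\triangleq\sum_{\ell=1}^k\ \sum_{z\in S_\ell\setminus S_{\ell-1}}\frac{d_i^\ell(z)^2}{2r^{\ell-1}(z)}\le1\quad\text{for all }i\in B.\tag{5}$$

The denominators are nonnegative by (3) and (4). We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. Define

$$R\triangleq\sup_{(4),(5)}\ \min_{(i,j):\,k_{ij}=k}a_i^k\cdot D_{ij},\qquad\kappa\triangleq R^{-m}.\tag{6}$$

This is a convex program, and we show below that $0<R<\infty$.

### B. Bounds on the Optimal Deadline

*Theorem 1:*

(a) If $k=\infty$, there is $c>0$ such that every test with error at most $e^{-L}$ has $\varepsilon(\Gamma)\ge c(L-\log4)$.

(b) Suppose $k<\infty$, $L\to\infty$, and $0<\varepsilon=o(L)$. Any tests with error at most $e^{-L}$ and $\varepsilon_T(\Gamma)\le\varepsilon$ satisfy

$$T\ge(\kappa-o(1))\frac{L^m}{\varepsilon^{m-1}}.$$

In particular, this bound applies to $T^*(L,\varepsilon)$.

*Theorem 2:* If $k<\infty$, then $\varepsilon_0\le\log|B|$. If in addition $L\to\infty$, $\varepsilon=o(L)$, and $\liminf(\varepsilon-\varepsilon_0)>0$, then

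$$T^*(L,\varepsilon)\le(\kappa+o(1))\frac{L^m}{(\varepsilon-\varepsilon_0)^{m-1}}+O(L).$$

Together, these bounds give the iterated square-root law.

*Corollary 1:* Let $k<\infty$ and $L\to\infty$.

(a) For every fixed $\varepsilon>\varepsilon_0$, we have $T^*(L,\varepsilon)=\Theta(L^{2^k})$. The least value of $\max_i\mathbb E_i\tau$ under the same error and leakage constraints has the same order.

(b) Let $k\ge1$ and $\varepsilon=o(L)$. If $\varepsilon\to\infty$, or if $\varepsilon>0$ is fixed and $\varepsilon_0=0$, then

$$T^*(L,\varepsilon)=(\kappa+o(1))\frac{L^{2^k}}{\varepsilon^{2^k-1}}.\tag{7}$$

(c) If $k\ge1$, $\varepsilon=o(L)$, and $\varepsilon\to\infty$, then (7) also holds when the leakage constraint is replaced by $\alpha((P_i^V)_{i\in B})\ge e^{-\varepsilon}$.

For two hypotheses, part (c) concerns Eve's actual error probability. Holding the ratio of her error exponent to Bob's below $\gamma$ then takes $(\kappa+o(1))\gamma^{1-2^k}L$ steps, as $L\to\infty$ and then $\gamma\to0$.

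The quantity $\varepsilon_0$ arises because Alice must begin without knowing which hypothesis she is disguising. She can often overcome this in stages. Take $B=\Theta$. For a partition $\Pi$ of $\Theta$, run (3) using only *cell-constant* profiles, meaning that $n_i=n_j$ whenever $i$ and $j$ share a cell. Denote the limiting sets by $A^\Pi$ and $S^\Pi$. The *refinement* $\Pi'$ keeps two hypotheses $i,j$ of a cell together exactly when $p_i^u=p_j^u$ for all $u$ with $(i,u)\in A^\Pi$.

We say that Eve's kernels have *block supports* if the support $O_u$ of $q_i^u$ does not depend on $i$, and any two of the sets $O_u$ are equal or disjoint. This holds when Eve sees a function of the action together with a full-support measurement.

*Theorem 3:* Let $B=\Theta$. If repeated refinement of $\{\Theta\}$ ends in singletons, then $\varepsilon_0=0$. For kernels with block supports, the converse also holds.

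Varying $B$ determines how much Eve must learn when Alice has too little time for full secrecy.

*Corollary 2:* Suppose $\varepsilon_0=0$ for $B=\Theta$. Fix a prior on $\theta$ and a number $b>1$ that is not an integer power of two. Let $\mathcal H_b$ consist of the singletons and the sets $B$ with $2^{k(B)}<b$. As $L\to\infty$, the infimum of $I(\theta;V)$ over tests with error at most $e^{-L}$ and $\tau\le L^b$ converges to

$$\min\{I(\theta;\mathbf B):\theta\in\mathbf B\in\mathcal H_b\text{ almost surely}\}.\tag{8}$$

Expression (8) is Körner's entropy [22] for the family $\mathcal H_b$. As a function of $b$, it is a staircase whose steps can occur only at powers of two.

*Remark 1:* If Eve's kernels have full support, then $S_1$ is $\emptyset$ or $\mathcal Z$, so $k\in\{0,1,\infty\}$. For $B=\Theta$, Theorem 3 then says that $\varepsilon_0=0$ exactly when a single $\lambda\in\mathcal P(\mathcal U)$ makes $\lambda q_i$ independent of $i$. This can fail at finite depth. For example, let two actions give Eve Bernoulli parameters $(0.2,0.5)$ under one hypothesis and $(0.4,0.7)$ under the other. Then $k=0$ but $\varepsilon_0>0$.

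*Remark 2:* If $Z_t$ contains $U_t$, as in [1], every $A_\ell$ consists of the actions whose kernels $q_i^u$ agree for all $i\in B$. Hence $k\in\{0,\infty\}$. Intermediate depths require actions that are at least partly hidden.

*Remark 3:* Let $k=0$, $B=\Theta$, and $\varepsilon>\varepsilon_0$ be fixed. If the deadline need only be met with probability tending to one under each hypothesis, its optimal value is $(\kappa+o(1))L$.

*Remark 4:* Suppose Bob's kernels are Markovian as in [1], with positive transition probabilities and a fixed initial observation, while Eve's remain memoryless. Set $D_{ij}(u)\triangleq\max_yD(p_i^u(\cdot|y)\|p_j^u(\cdot|y))$. Theorems 1 and 2 then hold with $\kappa$ replaced by two possibly different positive constants.

### C. Numerical Example

Fix $k\ge1$ and $\beta\in(0,1]$. Let $B=\Theta=\{+1,-1\}$ and $\mathcal U=\{0,\dots,k\}$. Under action $u$, Eve observes with probability $1/2$ the symbol $(u,\pm)$ with a fair sign. Otherwise she observes $(u-1,\pm)$ with a sign of mean $\beta\theta$, or a blank if $u=0$. Only action $k$ informs Bob, through a binary symmetric channel with divergence $D$.

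Under a profile $n$, the excess of $(u-1,+)$ over $(u-1,-)$ is $\theta\beta n_\theta(u)/2$. A nonnegative profile can therefore balance these two symbols only by omitting action $u$. Conversely, using actions $0,\dots,\ell$ equally under both hypotheses balances every symbol whose first coordinate is at least $\ell$. Thus $A_\ell=\Theta\times\{0,\dots,\ell\}$ for $\ell\le k$, and the depth is $k$. These profiles do not depend on $\theta$, so $\varepsilon_0=0$ by Theorem 3.

In (4), both hypotheses give action $\ell$ the same weight $w_\ell$ in $a^\ell$, with $w_0=1$ and $r^\ell(\ell,\pm)=w_\ell/4$. The four deviations $d^\ell_{\pm1}(\ell-1,\pm)$ have a signed sum equal to $\beta w_\ell$. By the Cauchy–Schwarz inequality,

$$\max_iJ_i\ge\sum_{\ell=1}^ke_\ell,\qquad e_\ell\triangleq\frac{\beta^2w_\ell^2}{4w_{\ell-1}},$$

with equality for the symmetric choice. Since $w_k^m=\prod_\ell(4e_\ell/\beta^2)^{2^{\ell-1}}$, the best allocation is $e_\ell=2^{\ell-1}/(m-1)$. Hence

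$$\kappa=D^{-m}\prod_{\ell=1}^k\left(\frac{\beta^2(m-1)}{2^{\ell+1}}\right)^{2^{\ell-1}}.$$

The table evaluates the leading term of (7) for $\beta=1$, crossover probability $0.1$, error $10^{-6}$, and $\varepsilon=0.1$. Without a secrecy constraint, the leading term of the expected delay is $L/D\approx7.9$ in every row.

| Depth | Leading term | Value |
|---|---|---|
| 1 | $L^2/(4D^2\varepsilon)$ | $1.5\times10^2$ |
| 2 | $27L^4/(256D^4\varepsilon^3)$ | $4.0\times10^5$ |
| 3 | $7^7L^8/(2^{24}D^8\varepsilon^7)$ | $7.1\times10^{12}$ |

## III. Proofs of Main Results

Both bounds are expressed through the single-letter function

$$G(s)\triangleq\max\Big\{\min_{i\in B,\,j\ne i}\lambda_i\cdot D_{ij}:\ \lambda_i\in\mathcal P(\mathcal U),\ \rho\in\mathcal P(\mathcal Z),\ \max_{i\in B}D(\rho\|\lambda_iq_i)\le s\Big\},$$

which is set to zero when the constraints are infeasible. We use two lemmas, proved in Appendices A and C. The first shows that discarding a sufficiently unlikely event barely changes the leakage.

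*Lemma 1:* Consider a sequence of distributions $Q$ and $(P_i)_{i\in B}$ with $\max_iD(Q\|P_i)\le\varepsilon$. Let $0\le\mu_i\le P_i$ satisfy $|\mu_i|\ge1-e^{-x}$, where $(\varepsilon+1)/x\to0$. Then the set

$$\mathcal G\triangleq\{v:\mu_i(v)\ge(1-e^{-x/2})P_i(v)\text{ for all }i\in B\}$$

satisfies $Q(\mathcal G)\to1$, and $C(\mu)\le\varepsilon+o(\varepsilon+1)$.

*Lemma 2:* If $k=\infty$, then $G(s)\le Ks$ for all $s>0$. If $k<\infty$, then $0<R<\infty$ and

$$G(s)=(R+o(1))s^{1-1/m}\quad\text{as }s\to0.$$

Moreover, for every $R'<R$ and all small $s$, a value of at least $R's^{1-1/m}$ is attained by choices for which $\rho$ and the $\lambda_iq_i$ have a common support, on which $\lambda_iq_i/\rho\to1$.

### A. Proof of Theorem 1 (Lower Bound)

Suppose $\varepsilon_T(\Gamma)\le\varepsilon$. There are finitely many views of length at most $T$, so some $Q$ on these views has $D(Q\|P_i^V)\le\varepsilon$ for all $i\in B$. Extend $Q$ to complete histories $\omega=(U^\tau,Y^\tau,Z^\tau,\hat\theta)$ by

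$$\mathbb Q_i(\omega)\triangleq Q(V(\omega))\,\mathbb P_i(\omega\mid V=V(\omega)).$$

Then $D(\mathbb Q_i\|\mathbb P_i)\le\varepsilon$, and Eve's view has the same law under every $\mathbb Q_i$.

Let $n_i(u)$ be the expected number of uses of $u$ under $\mathbb Q_i$, and let $r(z)$ be the expected number of occurrences of $z$ under $Q$. Then $|n_i|=|r|\triangleq\bar T\le T$. For $f:\mathcal Z\to\mathbb R$, define

$$X\triangleq\sum_{t\le\tau}\Big(f(Z_t)-\sum_zq_i^{U_t}(z)\big(e^{f(z)}-1\big)\Big).$$

Since $xe^{1-x}\le1$, the exponentials of the partial sums form a nonnegative $\mathbb P_i$-supermartingale. Hence $\mathbb E_ie^X\le1$, and (2) gives

$$\sum_z\Big(r(z)f(z)-(n_iq_i)(z)\big(e^{f(z)}-1\big)\Big)\le\varepsilon.$$

Maximizing over $f$ yields $\sum_z\varphi(r(z),(n_iq_i)(z))\le\varepsilon$. Thus $\lambda_i=n_i/\bar T$ and $\rho=r/\bar T$ are feasible for $G(\varepsilon/\bar T)$. Consequently, some $i\in B$ and $j\ne i$ satisfy

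$$n_i\cdot D_{ij}\le\bar T\,G(\varepsilon/\bar T),\tag{9}$$

where the right side is read as zero if $\bar T=0$.

We next show that reliability forces the left side of (9) to be large. Let

$$\Lambda_{ij}\triangleq\sum_{t\le\tau}\log\frac{p_i^{U_t}(Y_t)}{p_j^{U_t}(Y_t)}.$$

A change of measure gives $\mathbb E_ie^{-\Lambda_{ij}}\le1$ and $\mathbb E_i[e^{-\Lambda_{ij}}1\{\hat\theta=i\}]=\mathbb P_j(\hat\theta=i)\le e^{-L}$. Therefore $\mathbb E_ie^X\le2$ for both $X=L1\{\hat\theta=i\}-\Lambda_{ij}$ and $X=L1\{\hat\theta\ne i\}$. Adding the two resulting instances of (2) gives

$$L\le\mathbb E_{\mathbb Q_i}\Lambda_{ij}+2\varepsilon+\log4.\tag{10}$$

Fix $\eta>0$. For a sufficiently small $\xi>0$, all pairs of hypotheses and all actions satisfy

$$\log\sum_yp_i^u(y)\left(\frac{p_i^u(y)}{p_j^u(y)}\right)^{\xi}\le\xi(1+\eta)D_{ij}(u).$$

Indeed, the left side has derivative $D_{ij}(u)$ at zero, and it vanishes identically when $D_{ij}(u)=0$. The supermartingale argument now applies to $X=\xi\Lambda_{ij}-\xi(1+\eta)\sum_{t\le\tau}D_{ij}(U_t)$ and gives

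$$\mathbb E_{\mathbb Q_i}\Lambda_{ij}\le(1+\eta)\,n_i\cdot D_{ij}+\varepsilon/\xi.$$

Combining this with (9) and (10), we obtain

$$L\le(1+\eta)\bar T\,G(\varepsilon/\bar T)+(2+1/\xi)\varepsilon+\log4.\tag{11}$$

If $k=\infty$, Lemma 2 and (11) give $L\le K\varepsilon_T(\Gamma)+\log4$ for every $T$. Since $\tau$ is almost surely finite, Lemma 1 gives $\limsup_{T\to\infty}\varepsilon_T(\Gamma)\le\varepsilon(\Gamma)$. This proves (a).

In the setting of (b), $G$ is bounded, so (11) forces $\bar T\ge cL$ and hence $\varepsilon/\bar T\to0$. Lemma 2 then gives

$$(1-o(1))L\le(1+\eta)(R+o(1))\,T^{1/m}\varepsilon^{1-1/m}.$$

Since $\eta$ is arbitrary, (b) follows. ∎

### B. Proof of Theorem 2 (Upper Bound)

Fix $0<R''<R'<R$, and let $\varepsilon_1=o(L)$ be bounded away from zero. Set

$$T_1\triangleq\left\lceil(L/R'')^m/\varepsilon_1^{m-1}\right\rceil.$$

Lemma 2, applied with $s=\varepsilon_1/T_1\to0$, provides $\rho$ and $(\lambda_i)_{i\in B}$ such that

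$$T_1D(\rho\|\lambda_iq_i)\le\varepsilon_1,\qquad T_1\,\lambda_i\cdot D_{ij}\ge(R'/R'')L\quad\text{for all }j\ne i.\tag{12}$$

The test has three phases.

1. *Guess.* Run a procedure of bounded duration, independent of $L$ and specified below, that outputs $g\in\Theta$.
2. *Confirm.* If $g\in B$, take $T_1$ independent actions from $\lambda_g$. Stop and declare $g$ if the log-likelihood ratios of this phase satisfy $\Lambda_{gj}\ge L+\log2$ for all $j\ne g$.
3. *Fall back.* If the test has not stopped, use every action $\lceil KL\rceil$ times and decide by maximum likelihood on these samples.

*Reliability.* Under hypothesis $j$, a wrong guess is confirmed with probability at most $e^{-L}/2$, because $\mathbb E_je^{\Lambda_{gj}}=1$. For $K$ large, the Bhattacharyya bound and the second standing assumption show that the last phase errs with probability at most $e^{-L}/2$. The error is thus at most $e^{-L}$, and $\tau\le T_1+O(L)$.

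A correct guess is rarely rejected. Choose $\eta>0$ with $(1-\eta)R'>R''$. For small $\xi>0$, differentiation at zero gives

$$\sum_yp_i^u(y)^{1-\xi}p_j^u(y)^\xi\le1-\xi(1-\eta)D_{ij}(u)$$

for all $i,j,u$. Given $g=i$, (12) then yields $\mathbb E_ie^{-\xi\Lambda_{ij}}\le\exp(-\xi(1-\eta)R'L/R'')$. By Markov's inequality and a union bound, the rejection probability is at most $e^{-cL}$ for large $L$.

*Leakage.* Under hypothesis $i\in B$, let $\nu_i(v)$ be the probability that the first phase shows $v$ to Eve and outputs $g=i$. Given this guess, let $\mu_i(z^{T_1})$ be the probability that the second phase shows $z^{T_1}$ and confirms. Then $\mu_i\le(\lambda_iq_i)^{\otimes T_1}$ and $|\mu_i|\ge1-e^{-cL}$.

The law $P_i^V$ dominates the image of $\nu_i\otimes\mu_i$ under concatenation. Lemma 1 with $Q=\rho^{\otimes T_1}$ therefore gives

$$\varepsilon(\Gamma)\le C(\nu)+C(\mu)\le C(\nu)+(1+o(1))\varepsilon_1.\tag{13}$$

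*Choice of the first phase.* A uniform guess on $B$, made without any measurement, has $C(\nu)=\log|B|$. Since $\varepsilon_1$ may be any positive constant, (13) shows that $\varepsilon_0\le\log|B|$.

Now let $\Delta\triangleq\varepsilon-\varepsilon_0$, which eventually exceeds some $\Delta_0>0$, and fix $\zeta\in(0,1/2)$. By the definition of $\varepsilon_0$, there are bounded tests with arbitrarily small error and leakage below $\varepsilon_0+\zeta\Delta_0/2$. By Lemma 1, any such test with small enough error has $C(\nu)\le\varepsilon_0+\zeta\Delta_0$. Use it as the first phase and take $\varepsilon_1=(1-2\zeta)\Delta$. Then (13) is eventually at most $\varepsilon$. Letting $\zeta\to0$ and $R''\to R$ completes the proof. ∎

### C. Proof of Theorem 3

*Sufficiency.* Call $\Pi$ *learnable* if the cell of $\theta$ can be identified by bounded procedures whose error, and whose pairwise total variation distances between Eve's laws, are arbitrarily small. The partition $\{\Theta\}$ is learnable. We show that if $\Pi$ is learnable, so is $\Pi'$. We may assume $A^\Pi\ne\emptyset$, since otherwise $\Pi'=\Pi$.

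Fix $\eta>0$. For large integers $N$, Lemma 3 in Appendix B gives $\rho$ and cell-constant distributions $\lambda_i$ such that $ND(\rho\|\lambda_iq_i)\le\eta$ and $N\lambda_i(u)\to\infty$ on $A^\Pi$. Learn the cell of $\Pi$ with error and distances at most $\eta$. Then take $N$ independent actions from the distribution of the guessed cell.

If the guess is right, the law of large numbers identifies $p_\theta^u$ for every $u$ with $(\theta,u)\in A^\Pi$, and hence the cell of $\Pi'$. Eve's law under $i$ is within $\eta$ of her earlier law followed by an independent block with law $(\lambda_iq_i)^{\otimes N}$. This block is within $\sqrt{\eta/2}$ of $\rho^{\otimes N}$. Thus $\Pi'$ is learnable. If the singletons are reached, (1) gives $\varepsilon_0=0$.

*Necessity.* Suppose the kernels have block supports, $\Pi'=\Pi$, and two hypotheses $j\ne j'$ share a cell. The set $S^\Pi$ is a union of blocks. Also, $(i,u)\in A^\Pi$ exactly when $O_u\subseteq S^\Pi$. One direction is the definition of $S^\Pi$. For the other, playing $u$ under every hypothesis is balanced outside $S^\Pi$.

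Consider a test with error at most $e^{-L}$. Let $\sigma$ be the first time that it takes an action with $O_u\cap S^\Pi=\emptyset$, with $\sigma=\infty$ if there is none. Set $n_i(u)\triangleq\mathbb P_i(\sigma\le\tau,U_\sigma=u)$, which vanishes on $A^\Pi$.

Before time $\sigma$, Bob's kernels agree within each cell, because $\Pi'=\Pi$. Hence $n$ is cell-constant. For the same reason, the decision has the same law under $j$ and $j'$ on the event $\{\sigma>\tau\}$, so $|n_j|\ge1-2e^{-L}$.

The vector $n_iq_i$ is the sub-probability law of the first symbol of $V$ outside $S^\Pi$. Every nonnegative cell-constant profile balanced outside $S^\Pi$ is supported on $A^\Pi$. Hoffman's bound (15) therefore gives

$$1-2e^{-L}\le K\max_{i,i'}\|n_iq_i-n_{i'}q_{i'}\|_1\le K\max_{i,i'}\|P_i^V-P_{i'}^V\|_1.$$

The overlap is bounded away from one, and (1) gives $\varepsilon_0>0$. ∎

### D. Proofs of the Corollaries and Remarks

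*Corollary 1.* Part (b) and the deadline statement in (a) follow from Theorems 1 and 2, since $L=o(L^m/\varepsilon^{m-1})$ when $m\ge2$.

For the expected duration, fixed leakage implies an overlap of at least some $\alpha_0>0$, by (1). Let $T=2\max_i\mathbb E_i\tau/\alpha_0$. By Markov's inequality, views of length at most $T$ carry overlap at least $\alpha_0/2$. Hence $\varepsilon_T(\Gamma)\le\log(2/\alpha_0)$, and Theorem 1 gives $T=\Omega(L^m)$.

The lower bound in (c) follows from (1). For the upper bound, use the uniform guess and $\varepsilon_1=(1-\zeta)\varepsilon$ with small $\zeta>0$. We have $\varphi(x,y)\ge\frac x3\log^2(x/y)$ when $y/x$ is close to one. Thus, under $Q=\rho^{\otimes T_1}$, the variable $\log\big(Q/(\lambda_iq_i)^{\otimes T_1}\big)$ has mean at most $\varepsilon_1$ and variance at most $3\varepsilon_1$. Chebyshev's inequality and Lemma 1 give

$$\min_i\mu_i\ge\tfrac12\exp\big(-\varepsilon_1-\varepsilon_1^{2/3}\big)\,Q$$

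on a set whose $Q$-probability tends to one. The overlap is therefore at least $\alpha(\mu)/|B|\ge e^{-(1+o(1))\varepsilon_1}\ge e^{-\varepsilon}$. Let $\zeta\to0$. ∎

*Corollary 2.* Consider admissible tests with $L\to\infty$. For $B\notin\mathcal H_b$, Theorem 1 forces the leakage for $B$ to diverge. By (1), the corresponding overlap $\alpha_B$ tends to zero. For $0<\eta<1/|\Theta|$, let $\mathbf B(V)$ be the set of hypotheses with posterior probability at least $\eta$. Then

$$\mathbb P(\mathbf B(V)=B)\le\alpha_B/\eta,\qquad\mathbb P(\theta\notin\mathbf B(V))\le|\Theta|\eta.$$

As $L\to\infty$ and then $\eta\to0$, every limit point of the law of $(\theta,\mathbf B(V))$ is feasible in (8). Since $I(\theta;V)\ge I(\theta;\mathbf B(V))$, the lower bound follows.

Conversely, obtain $g$ with arbitrarily small error and leakage, and draw $\mathbf B\ni g$ from the kernel attaining (8). If $\mathbf B$ is a singleton, run the fallback phase. Otherwise, run the last two phases designed for $\mathbf B$, with a small constant $\varepsilon_1$. The duration is $o(L^b)$. Up to an arbitrarily small total variation distance, $V$ is conditionally independent of $\theta$ given $\mathbf B$, and $(\theta,\mathbf B)$ has the optimal law. Because $\Theta$ is finite, $I(\theta;V)$ is uniformly continuous in total variation, which gives the upper bound. ∎

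*Remark 3.* Lemma 1 gives $\varepsilon_T(\Gamma)\le\varepsilon+o(1)$, so Theorem 1 applies. In Section III-B, the fallback phase is entered with probability at most $e^{-cL}$ plus the error of the first phase. Letting that error tend to zero sufficiently slowly gives the matching bound. ∎

*Remark 4.* The supermartingale inequalities of Section III-A hold for every previous observation, so that proof is unchanged. In Section III-B, positivity of the transitions implies that two consecutive steps multiply $\mathbb E_ie^{-\Lambda_{ij}/2}$ by at most $1-c\,\lambda_i\cdot D_{ij}$, from any initial observation. Choosing $R''$ small enough therefore restores the rejection bound $e^{-cL}$. The same estimate covers a fallback phase with uniformly random actions. Finally, replace $\mu_i$ by its pointwise minimum over the initial observation of the second phase. Its mass is at least $1-|\mathcal Y|e^{-cL}$, so (13) remains valid. ∎

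## IV. Conclusion

In finite memoryless models with finite divergences at the decision maker, the cost of evading a fully informed eavesdropper is governed by the depth of the recursion (3). At infinite depth, no amount of time keeps the leakage bounded. At finite depth, each additional layer of cover squares the order of the delay.

Some questions remain open. Our leading constants do not match for fixed $\varepsilon$ when $\varepsilon_0>0$, or for a hard deadline at depth zero. We have no general formula for $\varepsilon_0$, and we characterize its vanishing only under block supports. For Markovian observations, we obtain the order of the delay but not its constant.

## Appendix A
## Proof of Lemma 1

Let $\mathcal F_i\triangleq\{v:\mu_i(v)<(1-e^{-x/2})P_i(v)\}$. The mass missing from $\mu_i$ is at least $e^{-x/2}P_i(\mathcal F_i)$, so $P_i(\mathcal F_i)\le e^{-x/2}$. Applying (2) to $X=\frac x2 1_{\mathcal F_i}$ gives $Q(\mathcal F_i)\le2(\varepsilon+\log2)/x$. Hence $w\triangleq Q(\mathcal G)\to1$.

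By the log-sum inequality, the complement of $\mathcal G$ contributes at least $(1-w)\log(1-w)$ to $D(Q\|P_i)$. Therefore

$$D\big(Q(\cdot|\mathcal G)\,\|\,\mu_i\big)\le\frac{\varepsilon-(1-w)\log(1-w)}w-\log w-\log(1-e^{-x/2}),$$

and the right side is $\varepsilon+o(\varepsilon+1)$. ∎

## Appendix B
## Layered Action Distributions

Write $N_\ell\triangleq N^{2^{-\ell}}$, so that $N_{\ell+1}^2=N_\ell$. We use the following consequence of (3):

$$z\notin S_\ell\text{ and }q_i^u(z)>0\quad\Longrightarrow\quad(i,u)\notin A_{\ell-1}.\tag{14}$$

For $h\ge0$, call a family $(a^\ell,r^\ell)_{\ell\le h}$ *strict* if it satisfies (4) and $a^\ell>0$ on $A_\ell\setminus A_{\ell-1}$. Define $J_i$ as in (5), with $h$ in place of $k$.

*Lemma 3:* Suppose some $A_\ell$ is nonempty. For every $h$, there are strict families with $\max_iJ_i$ arbitrarily small. Every strict family yields, for large real $N$, distributions $\lambda_i$ and $\rho$ with the following properties as $N\to\infty$:

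1. $\limsup ND(\rho\|\lambda_iq_i)\le J_i$;
2. $N\lambda_i(u)\sim N_\ell\,a_i^\ell(u)$ on $A_\ell\setminus A_{\ell-1}$ for $\ell\le h$, and $\lambda_i(u)=0$ outside $A_h$;
3. $\rho$ and $\lambda_iq_i$ have support $S_{h+1}$, on which their ratio tends to one.

The same holds for the recursion with cell-constant profiles, and the $\lambda_i$ are then cell-constant.

*Proof:* We have $A_0\ne\emptyset$, since otherwise all the sets in (3) would be empty. By adding profiles, choose $a^\ell\ge0$ balanced outside $S_\ell$ with support exactly $A_\ell$. Set $r^\ell=a^\ell_{i_0}q_{i_0}$ for a fixed $i_0\in B$. Scale level zero so that $|r^0|=1$, and then scale down levels $1,\dots,h$ in turn. The $\ell$th term of $J_i$ is quadratic in the scale of level $\ell$ and does not depend on later levels. Each term can therefore be made arbitrarily small.

Given any strict family, define

$$n\triangleq\sum_{\ell\le h}N_\ell\,a^\ell,\qquad r\triangleq\sum_{\ell\le h}N_\ell\,r^\ell.$$

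On $A_\ell\setminus A_{\ell-1}$, the first nonzero term of $n$ is the positive term $N_\ell a^\ell$. Hence $n\ge0$ for large $N$.

Let $z\in S_{\ell+1}\setminus S_\ell$ with $\ell\le h$. By (4) and (14), levels below $\ell$ contribute nothing at $z$. Moreover, $r^\ell(z)=(a_i^\ell q_i)(z)$ for every $i$. This number is positive by strictness and the definition of $S_{\ell+1}$. With $d^{h+1}\triangleq0$, we obtain

$$r(z)\sim N_\ell\,r^\ell(z),\qquad(n_iq_i-r)(z)=N_{\ell+1}\big(d_i^{\ell+1}(z)+o(1)\big).$$

Both $r$ and $n_iq_i$ vanish outside $S_{h+1}$. Since $\varphi(x,x+d)=(1+o(1))d^2/(2x)$ as $d/x\to0$, it follows that $\sum_z\varphi(r(z),(n_iq_i)(z))\to J_i$.

Finally, $|r|\sim|n_i|\sim N$. Set $\rho=r/|r|$ and $\lambda_i=n_i/|n_i|$. Properties 2 and 3 are immediate, and property 1 follows from

$$|r|\,D(\rho\|\lambda_iq_i)=\sum_z\varphi\big(r(z),(n_iq_i)(z)\big)-\varphi(|r|,|n_i|).$$

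Every step preserves cell-constancy. ∎

## Appendix C
## Proof of Lemma 2

We use Hoffman's bound [23] in the following form. For every matrix $M$, there is a constant $K$ such that all $n\ge0$ satisfy

$$\min\{\|n-n'\|_1:n'\ge0,\ Mn'=0\}\le K\|Mn\|_1.\tag{15}$$

*Step 1: Size of each level.* Let $(\lambda,\rho)$ be feasible for $G(s)$. Set $N=1/s$, $n=N\lambda$, $r=N\rho$, and $d_i=n_iq_i-r$. Since $\varphi(x,y)\ge(x-y)^2/(2\max\{x,y\})$, feasibility gives

$$\sum_z\frac{d_i(z)^2}{2\max\{r(z),(n_iq_i)(z)\}}\le1.\tag{16}$$

In particular, $|d_i(z)|\le2+\sqrt{2(n_iq_i)(z)}$.

Let $x_\ell$ be the total mass of $n$ outside $A_{\ell-1}$. By (14), $(n_iq_i)(z)\le x_\ell$ for $z\notin S_\ell$, so $|d_i(z)|\le2+\sqrt{2x_\ell}$ there. Apply (15) to the equations expressing balance outside $S_\ell$. Their residuals are $d_i(z)-d_j(z)$, and their nonnegative solutions vanish outside $A_\ell$. Hence

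$$x_{\ell+1}\le K\big(1+\sqrt{x_\ell}\big).\tag{17}$$

Once the recursion has stabilized, $x_{\ell+1}=x_\ell$, and (17) bounds this mass by a constant. If $k_{ij}=\infty$, then $n_i\cdot D_{ij}\le K$. This proves that $G(s)\le Ks$ when $k=\infty$.

From now on, let $k<\infty$ and $N\to\infty$. Starting from $x_0=|B|N$, induction gives

$$x_\ell=O(N_\ell),\qquad d_i(z)=O(N_{\ell+1})\quad\text{for }z\notin S_\ell.\tag{18}$$

When $k_{ij}=k$, we have $D_{ij}(u)=0$ for all $(i,u)\in A_{k-1}$. Thus $G(s)=O(N_k/N)=O(s^{1-1/m})$.

*Step 2: Upper bound on the constant.* Take maximizers along a sequence that realizes $\limsup_{s\to0}G(s)/s^{1-1/m}$. For $0\le\ell\le k$, let $F_\ell(n,r)$ list the entries of $n$ outside $A_{\ell-1}$ and the entries of every $d_i$ outside $S_{\ell-1}$. The map $F_\ell$ is linear, and $F_\ell(n,r)/N_\ell$ is bounded by (18). Pass to a subsequence along which all these vectors converge. The range of a linear map in finite dimensions is closed, so the $\ell$th limit equals $F_\ell(a^\ell,r^\ell)$ for some $(a^\ell,r^\ell)$.

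These limits satisfy (4). Nonnegativity outside $A_{\ell-1}$ is inherited from $n$. By (18), both the mass outside $A_\ell$ and the deviations outside $S_\ell$ are $o(N_\ell)$. Furthermore, (14) and (18) show that

$$\frac{(n_iq_i)(z)}{N_\ell}\to r^\ell(z)\quad\text{and}\quad\frac{r(z)}{N_\ell}\to r^\ell(z)\qquad\text{for }z\notin S_\ell.\tag{19}$$

The case $\ell=0$ gives $|r^0|=1$.

For $z\in S_\ell\setminus S_{\ell-1}$, we have $d_i(z)/N_\ell\to d_i^\ell(z)$. By (19) and $N_\ell^2=N_{\ell-1}$, the corresponding term of (16) has lower limit at least $d_i^\ell(z)^2/(2r^{\ell-1}(z))$. This includes the case of a zero denominator, so (5) holds.

When $k_{ij}=k$, only entries outside $A_{k-1}$ contribute to $n_i\cdot D_{ij}$. Hence $n_i\cdot D_{ij}/N_k\to a_i^k\cdot D_{ij}$, and

$$\limsup_{s\to0}\frac{G(s)}{s^{1-1/m}}\le\min_{k_{ij}=k}a_i^k\cdot D_{ij}\le R.$$

*Step 3: Lower bound on the constant.* Lemma 3 with $h=k$ gives a strict family with all $J_i<1$. Its objective in (6) is positive, so $R>0$.

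Given $R'<R$, take a feasible family with objective above $R'$ and mix it with this strict family, giving the latter a small weight. The constraints (4) and the functions $J_i$ are convex. The mixture is therefore strict, has all $J_i<1$, and has objective above $R'$.

Apply Lemma 3 to the mixture with $N=1/s$. For small $s$, property 1 makes $(\lambda,\rho)$ feasible for $G(s)$. By property 2, $N\lambda_i\cdot D_{ij}\ge R'N_k$ when $k_{ij}=k$. When $k_{ij}<k$, this quantity is at least $cN_{k-1}$, which is eventually larger. Thus $G(s)\ge R's^{1-1/m}$, and property 3 gives the last assertion of the lemma. Comparing with the bound of Step 1 shows that $R<\infty$. ∎

## References

[1] M.-C. Chang and M. R. Bloch, "Evasive active hypothesis testing," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 2, 2021.

[2] H. Chernoff, "Sequential design of experiments," *Ann. Math. Stat.*, vol. 30, no. 3, pp. 755–770, 1959.

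[3] S. Nitinawarat, G. K. Atia, and V. V. Veeravalli, "Controlled sensing for multihypothesis testing," *IEEE Trans. Autom. Control*, vol. 58, no. 10, pp. 2451–2464, 2013.

[4] M. Naghshvar and T. Javidi, "Active sequential hypothesis testing," *Ann. Stat.*, vol. 41, no. 6, pp. 2703–2738, 2013.

[5] G. Stamatelis *et al.*, "Evasive active hypothesis testing with deep neuroevolution: The single- and multi-agent cases," arXiv:2403.10112, 2024.

[6] S. Guo and M. R. Bloch, "Secure integrated sensing and communication against communication and sensing eavesdropping," arXiv:2601.23216, 2026.

[7] J. N. Tsitsiklis, K. Xu, and Z. Xu, "Private sequential learning," arXiv:1805.02136, 2018.

[8] J. Xu, K. Xu, and D. Yang, "Optimal query complexity for private sequential learning against eavesdropping," arXiv:1909.09836, 2019.

[9] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 9, pp. 1921–1930, 2013.

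[10] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, pp. 3493–3503, 2016.

[11] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, vol. 62, no. 5, pp. 2334–2354, 2016.

[12] M. Tahmasbi and M. R. Bloch, "On covert quantum sensing and the benefits of entanglement," arXiv:2008.01264, 2020.

[13] M.-C. Chang and M. R. Bloch, "Covert online decision making: From sequential hypothesis testing to stochastic bandits," arXiv:2311.12176, 2023.

[14] D. Lentner and G. Kramer, "Stealth communication with vanishing power over binary symmetric channels," arXiv:2005.06313, 2020.

[15] L. Wang and G. W. Wornell, "Communication over discrete channels subject to state obfuscation," *IEEE Trans. Inf. Theory*, vol. 70, no. 12, 2024.

[16] S. Salehkalaibar, M. H. Yassaee, V. Y. F. Tan, and M. Ahmadipour, "State masking over a two-state compound channel," arXiv:2012.01706, 2020.

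[17] Z. Li, T. J. Oechtering, and D. Gündüz, "Privacy against a hypothesis testing adversary," arXiv:1807.01916, 2018.

[18] H. K. Mishra, M. Nussbaum, and M. M. Wilde, "On the optimal error exponents for classical and quantum antidistinguishability," *Lett. Math. Phys.*, vol. 114, 2024.

[19] J. M. Borwein and H. Wolkowicz, "Facial reduction for a cone-convex programming problem," *J. Austral. Math. Soc. Ser. A*, vol. 30, pp. 369–380, 1981.

[20] J. F. Sturm, "Error bounds for linear matrix inequalities," *SIAM J. Optim.*, vol. 10, no. 4, pp. 1228–1248, 2000.

[21] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 25, no. 6, pp. 729–733, 1979.

[22] J. Körner, "Coding of an information source having ambiguous alphabet and the entropy of graphs," in *Trans. 6th Prague Conf. Inf. Theory*, 1973, pp. 411–425.

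[23] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, no. 4, pp. 263–265, 1952.
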